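# Exact and Nearly Exact Hyperbolic Embeddings of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Known hyperbolic embeddings of trees reach distortion $1+\varepsilon$ with precision proportional to $1/\varepsilon$, and some trees require this much. We determine which ones do, and find the cost for all the others. If the $n$ data points are the leaves of a weighted tree, we show that hyperbolic multidimensional scaling (h-MDS) has zero error exactly when the scale is at least a critical value. The least exact dimension is $n-2$ at the critical scale and $n-1$ above it. In a smaller dimension $r$, we prove that the best additive error at scale $\tau$ is of order $e^{-\tau\rho_r}$, where $\rho_r$ is an explicit distance in the tree. The bounds do not depend on $n$. Finally, we classify all finite tree metrics in all dimensions. As $\varepsilon\to0$, the radius needed for distortion $1+\varepsilon$ is bounded, or is logarithmic in $1/\varepsilon$ with an explicit leading constant, or is of order $1/\varepsilon$.

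## 1 Introduction

Hyperbolic space represents hierarchies with low distortion, but the points must be placed far from the origin, where they are expensive to store. Sarkar [15] embeds any tree in the Poincaré disk with distortion $1+\varepsilon$ after multiplying its edges by a scale of order $1/\varepsilon$. De Sa, Gu, Ré and Sala [7] showed that the number of bits per coordinate grows linearly with this scale, and gave a family of trees on which the factor $1/\varepsilon$ is necessary.

The same paper uses two further tools. One is Steiner nodes, which belong to the tree but are not data points. The other is h-MDS, which recovers hyperbolic points from their distances whenever such points exist. Putting the two together raises a question. *If the Steiner nodes need not be embedded, can h-MDS be exact on a tree, and what remains of the cost $1/\varepsilon$?* This is the usual situation for phylogenies and dendrograms, where only the leaves are observed.

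Geodesics in hyperbolic space do not branch, so a data point at a branch node forces a constant additive error. Only a large scale can make that error relatively small. A Steiner node imposes no such constraint.

We first study exact embeddings of the leaves. We show that the scales admitting one form a half-line. With unit edges, this half-line contains the scale $\ln(2\Delta)$, where $\Delta$ is the maximum degree. Zero distortion is therefore available at the order of scale that Sarkar's construction uses for constant distortion. The price is dimension: at no scale can $n$ leaves be embedded exactly in fewer than $n-2$ dimensions.

Next, we fold the exact embedding into $r$ dimensions by letting distant branch nodes share directions. The resulting error is exponentially small in the scale, and we prove that no embedding has a better exponent. For example, the leaves of any trivalent tree with unit edges, however large, embed in $11$ dimensions at scale $6$ with additive error below $2\cdot10^{-11}$.

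Finally, we allow data points anywhere in the tree and determine the asymptotic cost of accuracy. The factor $1/\varepsilon$ can be necessary only if a data point is a branch node or some node has degree at least $r+2$. In every other case the cost is at most logarithmic in $1/\varepsilon$. Earlier work is discussed in Appendix B, and the proofs are in Appendices C–E.

## 2 Background

**Tree metrics.** Let $T$ be a finite tree with positive edge lengths and path metric $d$. A *branch node* is a node of degree at least three. We assume throughout that $T$ has one, since a path embeds exactly in a line. The data set $X$ consists of $n$ nodes and includes every node of degree at most two. The other nodes are Steiner nodes. We call $(X,d)$ a *tree metric*, and a *leaf metric* if $X$ is exactly the set of leaves. We write $\Delta$ for the maximum degree, $w$ for the shortest edge length and $\ell$ for the diameter.

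**Hyperbolic space and h-MDS.** Let $\mathbb H_r$ be the Poincaré ball of dimension $r$ and curvature $-1$, with distance $d_H$. A map $f:X\to\mathbb H_r$ is *exact at scale* $\tau>0$ if $d_H(f(x),f(y))=\tau d(x,y)$ for all $x,y$. The h-MDS algorithm works with the matrix
$$Y_\tau=\big[\cosh \tau d(x,y)\big]_{x,y\in X}.$$
An exact embedding exists if and only if $Y_\tau$ has exactly one positive eigenvalue, and its least dimension is then $\operatorname{rank}Y_\tau-1$ (see [14, Theorem A]). In that case h-MDS finds it [7, Section 4.1].

**Fidelity and precision.** The best additive error in dimension $r$ at scale $\tau$ is
$$\operatorname{err}_r(\tau)=\inf_{f:X\to\mathbb H_r}\ \max_{x,y}\big|d_H(f(x),f(y))-\tau d(x,y)\big|.$$
The worst-case distortion $D_{\rm wc}(f)$ is the largest of the ratios $d_H(f(x),f(y))/d(x,y)$ divided by the smallest. Let $R_r(\varepsilon)$ be the infimum of the radii of balls in $\mathbb H_r$ that contain an embedding with $D_{\rm wc}\le1+\varepsilon$.

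A point $x$ at distance $R$ from the origin has $1-\|x\|=2/(e^R+1)$. So the precision measure of [7], $-\log_2(1-\|x\|)$, equals $R/\ln2+O(1)$.

## 3 Exact Embeddings

In this section and the next, $X$ is a leaf metric. We describe the scales at which h-MDS is exact, and then estimate where they begin.

### 3.1 A Critical Scale

**Theorem 3.1.** *For every leaf metric there is a number $\tau^*\ge0$ such that, for all $\tau>0$:*

1. *if $\tau<\tau^*$, there is no exact embedding in any dimension;*
2. *if $\tau=\tau^*$, the least dimension of an exact embedding is $n-2$;*
3. *if $\tau>\tau^*$, the least dimension of an exact embedding is $n-1$.*

*An isometric embedding in Euclidean space, if there is one, also needs dimension at least $n-2$.*

The proof replaces $Y_\tau$ by a matrix $A_\tau$ with positive entries. An exact embedding exists when the largest eigenvalue of $A_\tau$ is at most $1$, and one dimension is saved for each eigenvalue equal to $1$. By the Perron–Frobenius theorem, at most one dimension can be saved.

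The harder step is to show that the largest eigenvalue crosses $1$ at most once. We write its derivative at a crossing as an integral over the tree, and determine the sign by a gradient estimate. In particular, $\tau^*$ can be found by bisection, using the eigenvalues of $Y_\tau$ as the test.

### 3.2 Locating the Critical Scale

**Proposition 3.2.** *Let $w_0$ be the shortest length of an edge at a leaf. Then*
$$\tau^*\le\min\left\{\frac{\ln(2\Delta)}{w},\ \frac{\ln(1+\sqrt n)}{2w_0}\right\}.$$

The second bound ignores the internal edges. It is sharp up to an additive $O(1/w_0)$, as the next example shows.

**Example 3.1.** For a star with legs $w_1,\dots,w_n$, put $c_i=\coth\tau w_i$. The matrix $A_\tau$ has rank one, and the criterion for exactness becomes
$$(n-2)\Big(\sum_i c_i^2-2\Big)\le\Big(\sum_i c_i\Big)^2.$$
An exact embedding of the leaves is a family of mutually tangent balls, and the equality case is the hyperbolic Descartes–Soddy–Gosset relation [9, 13]. If half of the legs have length $1$ and half have length $2$, the criterion gives $\tau^*=\frac14\ln n+O(1)$.

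## 4 Reducing the Dimension

We now ask how much accuracy survives in dimension $r\le n-2$. Informally, a branch node $v$ needs $\deg(v)-2$ directions of its own, and $r-1$ directions are available at any one place. This suggests the quantity
$$\rho_r=\min\Big\{\operatorname{diam}Z:\ Z\text{ is a set of branch nodes with }\sum_{v\in Z}(\deg(v)-2)\ge r\Big\}.$$
The sum over all branch nodes is the number of leaves minus two. We put $\rho_r=\infty$ when $r$ is larger than this. Note that $\rho_r=0$ exactly when $\Delta\ge r+2$.

### 4.1 Folding the h-MDS Solution

Root $T$ at a leaf $o$ and designate a first child of every branch node. For $v\ne o$, let $v^\downarrow$ be the leaf reached from $v$ by following first children. Let $x_1$ be the leaf reached in this way from the neighbor of $o$, and put $X'=X\setminus\{o,x_1\}$.

Each $x\in X'$ has a lowest ancestor $v_x$ with $v_x^\downarrow\ne x$. We call $\bar x=v_x^\downarrow$ its *partner* and put $s_x=\tau d(o,v_x)$. A branch node $v$ occurs as $v_x$ exactly $\deg(v)-2$ times. The algorithm places each leaf relative to its partner, preserving only the inner products that belong to nearby branch nodes.

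> **Algorithm 1 (Folded h-MDS)**
>
> **Input:** a leaf metric, a scale $\tau\ge\tau^*$, and a dimension $r$ with $0<\rho_r<\infty$.
>
> 1. Run h-MDS on $\tau d$ at rank $n-1$ and move $o$ to the origin. Let $\hat\theta_x$ be the unit direction of the leaf $x\ne o$.
> 2. For $x\in X'$, put $\hat z_x=\frac12e^{s_x}(\hat\theta_x-\hat\theta_{\bar x})$.
> 3. Let $\theta_{x_1}$ be any unit vector in $\mathbb R^r$.
> 4. For $x\in X'$, in order of nondecreasing $s_x$:
>    - let $N(x)$ be the set of earlier $y\in X'$ with $d(v_x,v_y)<\rho_r$;
>    - choose $z_x\in\mathbb R^r$ so that $z_x,\theta_{\bar x},(z_y)_{y\in N(x)}$ have the same Gram matrix as $\hat z_x,\hat\theta_{\bar x},(\hat z_y)_{y\in N(x)}$;
>    - put $\theta_x=\theta_{\bar x}+2e^{-s_x}z_x$.
>
> **Output:** $f(o)=0$ and $f(x)=\tanh(\tau d(o,x)/2)\,\theta_x$.

### 4.2 Analyzing the Construction

**Theorem 4.1.** *Let $X$ be a leaf metric, let $2\le r\le n-2$, and let $\tau\ge\ln(20\Delta^2)/w$. Then*
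$$\operatorname{err}_r(\tau)\ge\frac1{72r}\,e^{-\tau\rho_r}.$$
*If $\rho_r>0$, then Algorithm 1 is well defined and shows that*
$$\operatorname{err}_r(\tau)\le30\,\frac{\rho_r}{w}\,e^{-\tau\rho_r}.$$

Neither bound involves $n$ or $\ell$, so errors do not accumulate along long paths. The lower bound comes from $r+1$ vectors that are far from linearly dependent in the exact embedding. An additive error $\delta$ changes their inner products by only $O(\delta e^{\tau\rho_r})$, yet in $\mathbb R^r$ they must be dependent.

**Example 4.1.** Suppose that all branch nodes have degree three and all edges have length one. Then $\rho_2\ge1$, $\rho_3\ge2$, $\rho_5\ge3$, $\rho_7\ge4$ and $\rho_{11}\ge5$. In general $\rho_r\ge2\log_2(r/3)$, so at a fixed admissible scale the error falls at least polynomially with the dimension. For $\tau=6$ and $r=11$ it is at most $150e^{-30}<2\cdot10^{-11}$.

## 5 The Cost of Accuracy

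We return to general tree metrics. Let $\beta$ be the least distance from a non-leaf point of $X$ to a branch node, with $\beta=\infty$ for a leaf metric. Put
$$\gamma_r=\min\{\rho_r,\,2\beta\}.$$

**Theorem 5.1.** *Fix a tree metric $X$ and a dimension $r\ge2$, and let $\varepsilon\to0$.*

**(a)** *Suppose that $X$ is a leaf metric and that either $r\ge n-1$, or $r=n-2$ and $X$ is not the vertex set of a nondegenerate Euclidean simplex. Then $R_r(\varepsilon)=O(1)$.*

*In all other cases $\gamma_r$ is finite, and the following hold.*

**(b)** *If $\gamma_r>0$, then $R_r(\varepsilon)=(1+o(1))\,\dfrac{\ell}{2\gamma_r}\,\ln\dfrac1\varepsilon$.*

**(c)** *If $\gamma_r=0$, then $R_r(\varepsilon)=\Theta(1/\varepsilon)$.*

Rounding the coordinates costs a further $O(\log(1/\varepsilon))$ bits, so in cases (a) and (b) logarithmically many bits per coordinate suffice in total. The lower-bound trees of [7] have a data point at their branch node and belong to case (c).

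The results have three practical consequences.

- Leaving Steiner nodes out of the embedding can reduce the dependence of precision on $\varepsilon$ exponentially.
- For leaf metrics with $r\le n-3$, this saving begins exactly at dimension $\Delta-1$.
- Further dimensions divide the leading term by $\rho_r$, while exactness needs almost one dimension per leaf.

## 6 Conclusion and Future Work

We determined when h-MDS is exact on a tree metric, and how fast the error can decay when an exact embedding does not exist. The leading constant in Theorem 5.1(c) remains open. It would also be useful to know how these rates change for metrics that satisfy the four-point condition only approximately.

## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $X$, $n$, $\mathcal B$ | data points, their number, branch nodes |
| $\Delta$, $w$, $\ell$ | maximum degree, shortest edge, diameter |
| $\tau$, $\tau^*$ | scale, critical scale |
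| $\operatorname{err}_r(\tau)$, $R_r(\varepsilon)$ | best additive error, least radius |
| $\rho_r$, $\gamma_r$ | error exponents for leaf metrics and for tree metrics |
| $K$ | diagonal matrix with entries $K_v=\deg(v)-2$ |
| $A_\tau$, $\mu(\tau)$ | the positive matrix of Appendix C, its largest eigenvalue |
| $v_x$, $\bar x$, $s_x$ | branch node of the leaf $x$, partner of $x$, scaled depth of $v_x$ |

## B Related Work

The closest earlier work is [7], which supplies h-MDS, the precision measure and the proposal to use Steiner nodes. Its construction, like those of [15] and [16], embeds every node of the tree and guarantees distortion $1+\varepsilon$ at a scale of order $1/\varepsilon$.

Burger, Iozzi and Monod [6] embed trees so that $\cosh d_H=e^{\tau d}$. This relation also appears in phylogenetics [12] and in the completion theory of Putinar and Vishwakarma [14]. It represents a transformed distance exactly, and $d_H-\tau d$ tends to $\ln2$. Embeddings of the leaves alone are used in [11, 17]. Wilson [17] observed numerically that the fit improves with curvature and from dimension two to three. Theorem 4.1 gives the asymptotic rates. We know of no earlier version of the half-line theorem, of the dimension bound for general leaf metrics, or of the exponent $\rho_r$.

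Some special cases of Theorem 3.1 are classical. Finite ultrametrics are nondegenerate Euclidean simplices [1, 10]. For stars, the dimension bound says that at most $r+2$ balls can be mutually tangent [9, 13]. The admissible curvatures of four-point spaces were studied by Berestovskii [5].

We borrow several tools. Formula (1) below is the known inverse of the exponential distance matrix of a tree ([3], [14, Proposition 2.7]). The weights $\deg(v)-2$ also govern its squared distance matrix [4]. Step 4 of Algorithm 1 follows the elimination argument for chordal matrix completion [8]. Reusing directions at well-separated scales goes back to Assouad [2].

## C Exact Embedding Proofs

Here $X$ is the set of leaves and $\mathcal B$ is the set of all other nodes. We regard edges as intervals. For a function $f$ on $T$, let $\partial f(v)$ be the sum of its derivatives at $v$ in the directions leaving $v$. The diagonal matrix $K$ has entries $-1$ on $X$ and at least $1$ on $\mathcal B$, and its trace is $-2$.

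**Reduction to a positive matrix.** Define a symmetric matrix $\Lambda$, indexed by all nodes, by
$$(\Lambda f)(v)=\sum_{v'\sim v}\frac{f(v)\cosh\tau d(v,v')-f(v')}{\sinh\tau d(v,v')}.$$
Extend $f$ to the edges by solving $f''=\tau^2f$. Then
$$\Lambda f=-\partial f/\tau,\qquad f^{\mathsf T}\Lambda f=\int_T\big(f'^2/\tau+\tau f^2\big),$$
and this extension minimizes the integral. For any node $u$, the function $f=e^{\pm\tau d(\cdot,u)}$ satisfies $\partial f=\pm\tau(Kf+2\cdot\mathbf 1_u)$. Hence
$$(\Lambda-K)^{-1}=\tfrac12\big[e^{-\tau d}\big],\qquad(\Lambda+K)^{-1}=-\tfrac12\big[e^{\tau d}\big].\tag{1}$$

The symmetric matrix $\Lambda-K$ has nonpositive off-diagonal entries and an entrywise positive inverse. It is therefore a nonsingular M-matrix, and so it is positive definite.

The matrix $\Lambda+K$ has exactly one negative eigenvalue. Indeed, $\tau(\Lambda+K)=L+\tau K+O(\tau^2)$ as $\tau\to0$, where $L$ is a weighted Laplacian of $T$. The kernel of $L$ is spanned by $\mathbf 1$, and $\mathbf 1^{\mathsf T}K\mathbf 1=-2$. This proves the claim for small $\tau$. By (1) the matrix is never singular, so the claim holds for all $\tau$.

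Put $M_\pm=(\Lambda\pm K)_{\mathcal{BB}}$ and $C=-\Lambda_{\mathcal BX}$. Both $M_\pm$ are positive definite with nonpositive off-diagonal entries. They are irreducible because $\mathcal B$ induces a subtree, so their inverses are entrywise positive. The matrix $C$ is nonnegative and has no zero column. Thus
$$A_\tau=\tfrac12C^{\mathsf T}(M_-^{-1}-M_+^{-1})C=C^{\mathsf T}M_-^{-1}K_{\mathcal{BB}}M_+^{-1}C$$
is symmetric and entrywise positive. Its largest eigenvalue $\mu(\tau)$ is simple, is smooth in $\tau$, and has a positive eigenvector.

**Lemma C.1.** *An exact embedding at scale $\tau$ exists if and only if $\mu(\tau)\le1$. Its least dimension is $n-1$ if $\mu(\tau)<1$, and $n-2$ if $\mu(\tau)=1$.*

*Proof.* Let $S_\pm=\Lambda_{XX}\mp I-C^{\mathsf T}M_\pm^{-1}C$ be the Schur complements of $M_\pm$ in $\Lambda\pm K$. Then $S_-$ is positive definite, while $S_+$ has $n-1$ positive eigenvalues and one negative eigenvalue. By (1) and the definition of $A_\tau$,
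$$Y_\tau=S_-^{-1}-S_+^{-1},\qquad S_+-S_-=2(A_\tau-I).$$
Eliminating either diagonal block of $\begin{pmatrix}S_+&I\\ I&S_-^{-1}\end{pmatrix}$ shows that $S_+\oplus Y_\tau$ is congruent to $S_-^{-1}\oplus2(A_\tau-I)$. So $Y_\tau$ has one more positive eigenvalue than $A_\tau-I$, and the same nullity. Now apply the criterion of Section 2. ∎

**Crossing the threshold.** Suppose that $\mu(\tau)=1$. After rescaling the edges we may take $\tau=1$. Let $m$ be the positive unit eigenvector of $A_1$, so that $S_+m=S_-m$.

Let $g$ and $p$ both equal $m$ on $X$, and equal $M_-^{-1}Cm$ and $M_+^{-1}Cm$ respectively on $\mathcal B$. Extend them by $g''=g$ and $p''=p$. Both are positive, and $g>p$ except at the leaves. The vectors $(\Lambda-K)g$ and $(\Lambda+K)p$ vanish on $\mathcal B$ and agree on $X$. That is,
$$\partial g=-Kg,\quad\partial p=Kp\quad\text{on }\mathcal B,\qquad\partial g-\partial p=2m\quad\text{on }X.\tag{2}$$

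Write $g=\varphi e^{h}$ and $p=\varphi e^{-h}$, and put $\xi=\varphi'/\varphi$ and $\sigma=\tanh2h$. The function $h$ vanishes on $X$ and is positive elsewhere. The equations for $g$ and $p$ give
$$\varphi''=\varphi(1-h'^2)\quad\text{on edges},\qquad\partial\varphi=0,\quad\partial h(v)=-K_v\quad\text{on }\mathcal B.\tag{3}$$

**Lemma C.2.** *On every edge, $|h'+\sigma\xi|\le1$.*

*Proof.* On each directed edge, take derivatives in its direction and put
$$a=g-g',\qquad b=p+p',\qquad U=ga+pb=2\varphi^2\cosh(2h)\,(1-h'-\sigma\xi).$$
Reversing the direction changes the sign of $h'+\sigma\xi$. It therefore suffices to prove $U\ge0$ on every directed edge.

Since $a'=-a$ and $b'=b$, we have $U'=b^2-a^2$. Also $2U=(g+p)(a+b)-(g-p)(b-a)$. Hence
$$U'=\frac{2(b-a)}{g+p}\,U+\frac{g-p}{g+p}\,(b-a)^2.$$
The last term is nonnegative. So if $U\ge0$ at the start of an edge, then $U\ge0$ along all of it.

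If the edge starts at a leaf, then $U=m(2m-\partial g+\partial p)=0$ there by (2). Suppose it starts at $v\in\mathcal B$, and direct the other $\deg(v)-1$ edges toward $v$. By (2), the initial value of $a$ is the sum of its final values on these incoming edges. The same holds for $b$, and hence for $U$. Induction on the number of nodes behind the directed edge completes the proof. ∎

**Lemma C.3.** *If $\mu(\tau)=1$, then $\mu'(\tau)<0$.*

*Proof.* Keep the normalization above. For every scale $\tau$,
$$m^{\mathsf T}S_\pm m=\min_{f|_X=m}\Big[\int_T\big(f'^2/\tau+\tau f^2\big)\pm\sum_vK_vf(v)^2\Big].$$
At $\tau=1$ the minimizers are $p$ for the upper sign and $g$ for the lower. The minima are smooth in $\tau$, so they can be differentiated with the minimizers held fixed. Since $2\mu'=m^{\mathsf T}(S_+'-S_-')m$, we obtain
$$-\mu'(1)=\tfrac12\int_T\big(g^2-g'^2-p^2+p'^2\big)=\int_T\varphi^2\Big[(1-\xi^2-h'^2)\sinh2h-2\xi h'\cosh2h\Big].$$

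Let $F(h)=2h/\cosh2h$. Integrate $(\varphi\varphi'F(h))'$ over all edges. The boundary terms cancel on $\mathcal B$ by (3), and vanish on $X$ because $F(0)=0$. Thus
$$0=\int_T\varphi^2\Big[(1+\xi^2-h'^2)F+\xi h'\,\frac{dF}{dh}\Big].$$
Add these two identities and use $dF/dh-2\cosh2h=-2\sigma(\sinh2h+F)$. The result is
$$-\mu'(1)=\int_T\varphi^2\Big[(\sinh2h+F)\big(1-(h'+\sigma\xi)^2\big)+\frac{2h(1+\sigma^2)-\sigma}{\cosh2h}\,\xi^2\Big].$$
The first term is nonnegative by Lemma C.2. The coefficient of $\xi^2$ is positive where $h>0$, because $\sigma\le2h$.

If the integral vanished, then $\xi=0$ and $|h'|=1$ on every edge. The maximum of $h$ would then be attained at a branch node $v$ with $\partial h(v)=-\deg(v)$. This contradicts (3). ∎

*Proof of Theorem 3.1.* As $\tau\to\infty$, we have $C\to0$, while $M_\pm$ tend to positive diagonal matrices. So $\mu(\tau)\to0$. By Lemma C.3, the equation $\mu(\tau)=1$ has at most one solution, with $\mu>1$ before it and $\mu<1$ after it. Let $\tau^*$ be this solution, or $0$ if there is none. Lemma C.1 gives the three hyperbolic statements.

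For the Euclidean statement, direct the edges away from a node $z$. Any function $\Phi$ on the nodes satisfies
$$\sum_vK_v\Phi(v)=-2\Phi(z)-\sum_{u\to v}\big(\Phi(v)-\Phi(u)\big).$$
Take $z=x\in X$. With $\Phi=d(\cdot,x)$, this shows that $\sum_vK_vd(v,x)$ does not depend on $x$. With $\Phi=(d(\cdot,x)-d(\cdot,y))^2$, only the edges of the path from $x$ to $y$ contribute to the last sum, and their total is zero. So $\sum_vK_v\Phi(v)=-2d(x,y)^2$.

Let $D=[d(x,y)^2]$. For $\lambda\in\mathbb R^X$ with $\sum_x\lambda_x=0$, and $c\in\mathbb R$, put $f=c+\sum_x\lambda_xd(\cdot,x)$. The two identities give
$$\sum_vK_vf(v)^2=\lambda^{\mathsf T}D\lambda-2c^2.$$
The function $f$ is linear on edges, with $\partial f=0$ on $\mathcal B$ and $\partial f=2\lambda$ on $X$. So it is the harmonic extension of $m=f|_X$, and $(\lambda,c)\mapsto m$ is a linear bijection. We have $f|_{\mathcal B}=Pm$, where $P=-L_{\mathcal{BB}}^{-1}L_{\mathcal BX}$ is entrywise positive. Thus
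$$m^{\mathsf T}(P^{\mathsf T}K_{\mathcal{BB}}P-I)m=\lambda^{\mathsf T}D\lambda-2c^2.$$
If $X\subset\mathbb R^r$, then $\lambda^{\mathsf T}D\lambda=-2\|\sum_x\lambda_xx\|^2$. The form is then negative semidefinite with nullity at least $n-1-r$. By Perron–Frobenius its nullity is at most one. Hence $r\ge n-2$. ∎

*Proof of Proposition 3.2.* Let $\pi(x)$ be the neighbor of the leaf $x$, and put $a_x=\tau d(x,\pi(x))$. Define
$$E^\pm_{xy}=\exp\big(\pm[a_x+\tau d(\pi(x),\pi(y))+a_y]\big).$$
Then $2Y_\tau=E^++E^--\operatorname{diag}(4\sinh^2a_x)$. By (1), the matrix $[e^{\tau d}]$ has one positive eigenvalue, so $E^+$ has at most one. An exact embedding therefore exists whenever $\|E^-\|\le4\sinh^2\tau w_0$.

The bound $\|E^-\|\le ne^{-2\tau w_0}$ shows that $e^{2\tau w_0}\ge1+\sqrt n$ suffices. If instead $q=e^{-\tau w}\le1/(2\Delta)$, then every row sum of $E^-$ is at most $q^2\sum_{j\ge0}\Delta^{j+1}q^j\le1$, while $4\sinh^2\tau w_0>1$. ∎

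## D Proof of Theorem 4.1

Multiply all lengths by $\tau$, so that the scale is $1$, and write $\rho$ for the rescaled $\rho_r$. Then $q=e^{-w}\le1/(20\Delta^2)\le1/180$. The exact embedding exists by Proposition 3.2.

**The exact directions.** Consider two points at distances $t,t'$ from the origin, in unit directions $\theta,\theta'$, and at distance $u$ from each other. The hyperbolic law of cosines gives
$$\frac{\|\theta-\theta'\|^2}4=\frac{\sinh\frac{u+t-t'}2\,\sinh\frac{u-t+t'}2}{\sinh t\,\sinh t'},\qquad\frac{\|\theta+\theta'\|^2}4=\frac{\sinh\frac{t+t'-u}2\,\sinh\frac{t+t'+u}2}{\sinh t\,\sinh t'}.\tag{4}$$
Put $t_i=d(o,i)$ and $\Psi_{ij}=\frac14\|\hat\theta_i-\hat\theta_j\|^2$. If the lowest common ancestor of the leaves $i,j$ has depth $s$, then
$$\Psi_{ij}=\psi_i(s)\psi_j(s),\qquad\psi_i(s)=\frac{\sinh(t_i-s)}{\sinh t_i}\in\big[e^{-s}-e^{s-2t_i},\ e^{-s}\big].\tag{5}$$
In particular,
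$$(1-2q^2)e^{-2s}\le\Psi_{ij}\le e^{-2s}\qquad(i\ne j),\tag{6}$$
and so $\|\hat z_x\|\le1$.

**A path identity.** If $v$ is a child of a branch node $u$, then either $v^\downarrow=u^\downarrow$, or $x=v^\downarrow$ has $v_x=u$ and $\bar x=u^\downarrow$. Telescoping from two nodes $v,v'\neq o$ up to their lowest common ancestor gives
$$\tfrac12(\theta_{v^\downarrow}-\theta_{v'^\downarrow})=\sum_{x\in\mathcal P}\pm e^{-s_x}z_x.\tag{7}$$
Here $\mathcal P$ is a union of two chains. On the first, the nodes $v_x$ are distinct strict ancestors of $v$ that lie on the path from $v$ to $v'$. The second is the same with $v'$ in place of $v$. The identity also holds for the hatted vectors, with the same signs.

**Lemma D.1.** *Algorithm 1 is well defined. It produces unit vectors $\theta_x$, and $\langle z_x,z_y\rangle=\langle\hat z_x,\hat z_y\rangle$ whenever $d(v_x,v_y)<\rho$.*

*Proof.* Assume the assertions for all leaves placed before $x$. These include $\bar x$, since either $\bar x=x_1$ or $v_{\bar x}$ is a strict ancestor of $v_x$. For $y,y'\in N(x)$, the four-point condition gives
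$$d(v_y,v_{y'})+s_x\le\max\{d(v_x,v_y)+s_{y'},\ d(v_x,v_{y'})+s_y\}<\rho+s_x.$$
So the branch nodes of $N(x)\cup\{x\}$ form a set of diameter less than $\rho$. The definition of $\rho$ gives $|N(x)|\le r-2$. By induction, the vectors $z_y$ with $y\in N(x)$ have the same Gram matrix as their hatted versions.

Next, for $y\in N(x)$, write
$$\langle\theta_{\bar x},z_y\rangle=\langle\theta_{\bar y},z_y\rangle+\langle\theta_{\bar x}-\theta_{\bar y},z_y\rangle.$$
The first term equals $-e^{-s_y}\|z_y\|^2$, because $\theta_y$ and $\theta_{\bar y}$ are unit vectors. Expand the second by (7), with $v=v_x$ and $v'=v_y$. Each leaf that occurs has already been placed. Its branch node lies between $v_x$ and $v_y$, and hence at distance less than $\rho$ from $v_y$. So both terms agree with their hatted versions.

Removing hats therefore defines a linear isometry from the span of $\hat\theta_{\bar x}$ and $(\hat z_y)_{y\in N(x)}$ into $\mathbb R^r$. This span has dimension at most $r-1$, so the isometry extends to $\hat z_x$. Its image is a valid $z_x$. The same isometry sends $\hat\theta_x$ to $\theta_x$, which is thus a unit vector. ∎

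**Upper bound.** Distances to $o$ are exact. Let $i\ne j$ be two other leaves, with lowest common ancestor at depth $s$. Apply (7) to $i$ and $j$, and put $\alpha_x=s_x-s\ge0$. For $x,y\in\mathcal P$ we have $\alpha_x+\alpha_y\ge d(v_x,v_y)$. All the vectors $z_x,\hat z_x$ have norm at most one, so Lemma D.1 gives
$$\Big|\tfrac14\|\theta_i-\theta_j\|^2-\Psi_{ij}\Big|\le2e^{-2s}\sum_{x,y\in\mathcal P:\ \alpha_x+\alpha_y\ge\rho}e^{-\alpha_x-\alpha_y}.$$
On each of the two chains the numbers $\alpha_x$ are at least $w$ apart. Summing first over $y$ bounds the last sum by
$$\frac2{1-q}\sum_{x\in\mathcal P}e^{-\max(\rho,\alpha_x)}\le\frac4{1-q}\Big(\frac\rho w+1+\frac1{1-q}\Big)e^{-\rho}.$$
Since $\rho\ge w$, (6) shows that the relative error in $\Psi_{ij}$ is at most $\eta=25(\rho/w)e^{-\rho}\le25q<0.14$.

By the law of cosines, $\cosh d_H(f(i),f(j))-1$ equals
$$\big(\cosh(t_i-t_j)-1\big)+\tfrac12\sinh t_i\sinh t_j\,\|\theta_i-\theta_j\|^2,$$
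so its relative error is also at most $\eta$. The derivative of $\ln(\cosh u-1)$ is $\coth(u/2)\ge1$. The additive error in the distance is therefore at most $-\ln(1-\eta)\le1.2\,\eta$, as claimed. ∎

The lower bound needs the Gram matrix of the exact embedding.

**Lemma D.2.** *Let $x,y\in X'$ and let $i\ne o$ be a leaf.*

1. *$\|\hat z_x\|^2$ is within $2q^2$ of $1$. If $x\ne y$ and $v_x=v_y$, then $\langle\hat z_x,\hat z_y\rangle$ is within $2q^2$ of $\frac12$.*
2. *If $v_x\ne v_y$, then $|\langle\hat z_x,\hat z_y\rangle|\le e^{-d(v_x,v_y)}$.*
3. *$|\langle\hat\theta_i,\hat z_y\rangle|\le e^{-d(o,v_y)}$.*

*Proof.* Since $\langle\hat\theta_i,\hat\theta_j\rangle=1-2\Psi_{ij}$,
$$\langle\hat z_x,\hat z_y\rangle=\tfrac12e^{s_x+s_y}(\Psi_{x\bar y}+\Psi_{\bar xy}-\Psi_{xy}-\Psi_{\bar x\bar y}),\qquad\langle\hat\theta_i,\hat z_y\rangle=e^{s_y}(\Psi_{i\bar y}-\Psi_{iy}).\tag{8}$$
Part 1 follows from (6).

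By (5), $|\psi_y(s)-\psi_{\bar y}(s)|\le e^{s-2s_y}$ for $s\le s_y$. This gives $|\Psi_{iy}-\Psi_{i\bar y}|\le e^{-2s_y}$ when $i$ is not below $v_y$. When $i$ is below $v_y$, both terms lie in $[0,e^{-2s_y}]$, so the same bound holds. Part 3 follows.

The bound also gives $|\langle\hat z_x,\hat z_y\rangle|\le e^{s_x-s_y}$, which is part 2 when $v_x$ is an ancestor of $v_y$. The opposite case is symmetric. If neither is an ancestor of the other, let $s$ be the depth of their lowest common ancestor. Then
$$|\langle\hat z_x,\hat z_y\rangle|=\tfrac12e^{s_x+s_y}\,|\psi_x(s)-\psi_{\bar x}(s)|\,|\psi_y(s)-\psi_{\bar y}(s)|\le e^{2s-s_x-s_y}=e^{-d(v_x,v_y)}.\qquad∎$$

**Lower bound.** By the definition of $\rho$, there is a set $S\subset X'$ of $r$ leaves whose branch nodes are pairwise within distance $\rho$. Fix $i\in S$, and let $\hat G$ be the Gram matrix of $\hat\theta_i$ and $(\hat z_x)_{x\in S}$.

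Let $G^0$ have ones on the diagonal, $\frac12$ at pairs $x\ne y$ with $v_x=v_y$, and zeros elsewhere. Its least eigenvalue is at least $\frac12$. By Lemma D.2, every absolute row sum of $\hat G-G^0$ is at most
$$2\Delta q^2+q+\sum_{k\ge1}\Delta^{k+1}q^k<\tfrac14.$$
So the least eigenvalue of $\hat G$ is at least $\frac14$.

Now let $f:X\to\mathbb H_r$ be any map, with additive error $\delta$. We may assume $\delta\le1/144$, since otherwise the claim holds. Move $f(o)$ to the origin. Let $\theta_x\in\mathbb R^r$ now denote the directions of this embedding, and put $z_x=\frac12e^{s_x}(\theta_x-\theta_{\bar x})$.

In the first formula of (4), the four arguments of $\sinh$ differ from their exact values by at most $5\delta$ in total, and all of them exceed $5$. So each $\frac14\|\theta_x-\theta_y\|^2$ is within $6\delta\Psi_{xy}$ of $\Psi_{xy}$.

Let $G$ be the Gram matrix of $\theta_i$ and $(z_x)_{x\in S}$. If the lowest common ancestor of $v_x$ and $v_y$ has depth $s$, then all four values of $\Psi$ in the first formula of (8) are at most $e^{-2s}$. So the $(x,y)$ entry of $G-\hat G$ has absolute value at most $12\delta e^{s_x+s_y-2s}\le12\delta e^\rho$. The second formula of (8), with $v_i$ in place of $v_x$, gives the same bound for the entries involving $\theta_i$.

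Finally, $G$ is singular, being the Gram matrix of $r+1$ vectors in $\mathbb R^r$. Hence $12(r+1)\delta e^\rho\ge\frac14$, which gives $\delta\ge e^{-\rho}/(72r)$. ∎

## E Proof of Theorem 5.1

In this appendix lengths are not rescaled, and constants may depend on $X$ and $r$. We use Stewart's formula. If $b$ lies on the geodesic from $a$ to $c$, at distances $A$ from $a$ and $B$ from $c$, then for every point $p$,
$$\cosh d_H(b,p)=\frac{\sinh B\,\cosh d_H(a,p)+\sinh A\,\cosh d_H(c,p)}{\sinh(A+B)}.\tag{9}$$

**Lemma E.1.** *If $X$ is not a leaf metric, then it has no exact hyperbolic embedding and no isometric Euclidean embedding. Moreover, $\operatorname{err}_r(\tau)=\Omega(e^{-2\tau\beta})$ as $\tau\to\infty$.*

*Proof.* Take a non-leaf $b\in X$ and a branch node $v$ with $d(b,v)=\beta$. There are leaves $a,c,p$ such that the paths from $a$ to $c$ and from $a$ to $p$ pass through $b$ and then separate at $v$. In an exact or isometric embedding, $c$ and $p$ would lie on one ray from $b$. This is impossible, since $d(c,p)>|d(b,c)-d(b,p)|$.

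Now take an embedding with additive error $\delta\le1$ at a large scale, and put $b$ at the origin. The second formula of (4) gives $\|\theta_a+\theta_c\|^2=O(\delta)$ and $\|\theta_a+\theta_p\|^2=O(\delta)$. Hence $\|\theta_c-\theta_p\|^2=O(\delta)$. The first formula gives $\|\theta_c-\theta_p\|^2=\Omega(e^{-2\tau\beta})$. ∎

**Lemma E.2.** *If $\gamma_r$ is finite, then $\operatorname{err}_r(\tau)=\Omega(e^{-\tau\gamma_r})$ as $\tau\to\infty$. If also $\gamma_r>0$, then $\operatorname{err}_r(\tau)=O(e^{-\tau\gamma_r})$.*

*Proof.* The lower bound follows from Lemma E.1 and from Theorem 4.1 applied to the leaves.

For the upper bound, embed the leaves by Theorem 4.1, or exactly if $\rho_r=\infty$. Then insert the remaining points one at a time. Suppose the current error is $\delta$. To insert $b$, choose leaves $a,c$ whose path contains $b$. Put $A=\tau d(a,b)$ and $B=\tau d(b,c)$, and place $f(b)$ on the geodesic from $f(a)$ to $f(c)$ at distance $A$ from $f(a)$.

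Let $p$ be a point already placed. Suppose that its projection to the path is at scaled distance $s$ from $b$, say toward $c$, and at scaled distance $H$ from $p$. By (9), $\cosh d_H(f(b),f(p))$ is $1+O(\delta)$ times
$$\frac{\sinh B\cosh(A+s+H)+\sinh A\cosh(B-s+H)}{\sinh(A+B)}=\cosh(s+H)+\frac{2\sinh A\,\sinh(B-s)\,\sinh H}{\sinh(A+B)}.$$
The last term lies between $0$ and $e^{-s}\sinh H\le e^{-2s}\cosh(s+H)$. It vanishes if $H=0$. If $H>0$, the projection is a branch node, so $s\ge\tau\beta$.

Since $s+H=\tau d(b,p)$ is large, the new error is $O(\delta+e^{-2\tau\beta})$. There are fewer than $n$ insertions, so the bound follows. ∎

*Proof of Theorem 5.1.* We first show that (a) describes exactly the cases in which $X$ embeds exactly in $\mathbb H_r$ at some scale or isometrically in $\mathbb R^r$. By Theorem 3.1 and Lemma E.1, only leaf metrics with $r=n-2$ need an argument.

Eliminating the entry $(o,o)$ of $Y_\tau$ shows that an exact embedding exists if and only if the matrix
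$$\tau^{-2}\big[\cosh\tau d(o,x)\cosh\tau d(o,y)-\cosh\tau d(x,y)\big]_{x,y\ne o}$$
is positive semidefinite. As $\tau\to0$, it tends to the Euclidean Gram matrix $\frac12[d(o,x)^2+d(o,y)^2-d(x,y)^2]$. There are three possibilities for this limit.

- If it is positive definite, then $X$ is a nondegenerate simplex and $\tau^*=0$. Neither kind of embedding exists in dimension $n-2$.
- If it is positive semidefinite and singular, then $X$ embeds in $\mathbb R^{n-2}$.
- If it has a negative eigenvalue, then $\tau^*>0$, and $X$ embeds exactly in $\mathbb H_{n-2}$.

This proves the claim. It also proves (a), because small copies of a Euclidean configuration embed in $\mathbb H_r$ with distortion tending to one.

Assume now that (a) does not apply. Then $\beta<\infty$ or $\rho_r<\infty$, so $\gamma_r$ is finite. Let $D_{\rm wc}(f)\le1+\varepsilon$, and let $\tau$ be the least ratio $d_H(f(x),f(y))/d(x,y)$. Then $\operatorname{err}_r(\tau)\le\varepsilon\tau\ell$, and any ball containing $f(X)$ has radius at least $\tau\ell/2$.

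These scales tend to infinity as $\varepsilon\to0$. Otherwise, keep one point at the origin and pass to a subsequence along which $\tau$ converges. If the limit is positive, a further subsequence of the embeddings converges to an exact one. If it is zero, the normal coordinates divided by $\tau$ subconverge to an isometric embedding in $\mathbb R^r$. Both have been excluded.

Lemma E.2 now gives $e^{-\tau\gamma_r}=O(\varepsilon\tau)$. If $\gamma_r=0$, then $\tau=\Omega(1/\varepsilon)$. If $\gamma_r>0$, then $\tau\ge(1-o(1))\ln(1/\varepsilon)/\gamma_r$. These are the two lower bounds.

The upper bound in (c) is Sarkar's theorem [15]: a fixed weighted tree embeds in $\mathbb H_2$ with distortion at most $1+\varepsilon$, with all edge lengths multiplied by a common factor $O(1/\varepsilon)$.

For the upper bound in (b), take $\tau=\ln(1/\varepsilon)/\gamma_r$. Lemma E.2 gives additive error $O(\varepsilon)$. The distortion is then $1+O(\varepsilon/\tau)$, which is at most $1+\varepsilon$ for small $\varepsilon$. The image has diameter $\tau\ell+O(\varepsilon)$. Applying (9) at the midpoint of a farthest pair puts the image in a ball of radius $\tau\ell/2+O(1)$. ∎
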